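# Multi-player Multi-armed Bandits with Arbitrary and Unknown Collision Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized multi-player multi-armed bandits (MP-MAB) in which a collision changes the reward distribution of an arm and cannot be sensed. Shi and Shen obtained logarithmic regret when a known margin separates all collision means from all collision-free means, and asked whether this assumption can be removed. We remove it entirely: collisions may lower, preserve or raise the mean, differently on each arm. For $M$ players, $K$ arms and horizon $T$, one algorithm has regret $O(\min\{MK\log T/\Delta,\ M\sqrt{KT\log K}\})$ on every instance, where $\Delta$ is the optimality gap per displaced player. The first rate is optimal up to a universal constant, and the second up to $\sqrt{\log K}$. When a margin does exist, the same algorithm has the centralized exploration cost and a smaller overhead than the bound of Shi and Shen, without knowing the margin. The method extends to load-dependent rewards and to more players than arms.

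## I. Introduction

In the MP-MAB problem, several players learn to share a set of arms without explicit communication. The motivating application is cognitive radio, where arms are channels. Most of the literature gives zero reward to colliding players, although interference often only reduces the rate of a link.

Shi and Shen [1] therefore let arm $k$ have mean $\mu_k$ when pulled alone and mean $\nu_k$ under a collision, with no collision feedback. Their Assumption 1 gives the players two numbers such that
$$\max_k\nu_k\le\nu_{\max}<\mu_{\min}\le\min_k\mu_k. \tag{1}$$
Under (1), their main result [1, Theorem 2 and Corollary 2] bounds the regret of the EC3 algorithm by
$$O\Big(\sum_{k>M}\frac{\log T}{\mu_{(M)}-\mu_{(k)}}+\frac{M^2K\Delta_c\log(1/\Delta)\log T}{E_r}\Big). \tag{2}$$
Here $\mu_{(k)}$ is the $k$-th largest collision-free mean, $\Delta=\mu_{(M)}-\mu_{(M+1)}$, $\Delta_c=\mu_{(1)}-\min_k\nu_k$, and $E_r$ is an error exponent of the collision channel. For a fixed channel they also obtain $O(K\sqrt{T\log T})$.

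Condition (1) fails whenever sharing a good channel is better than using a poor one alone. Removing it is posed as an open problem in [1, Section VII-G], and it raises two difficulties. First, the best allocation may contain collisions. With $\mu=(0.9,0.5)$ and $\nu=(0.8,0.1)$, two players should share the first arm. Second, collisions may be visible on only some arms, or on none. The players must then agree on whether and where they can communicate before exchanging any message.

Our contributions are the following.

- We propose the Discover-then-Communicate via Collisions (DCC) algorithm. With no relation assumed between the $\mu_k$ and the $\nu_k$, its regret is $O(\min\{MK\log T/\Delta,\ M\sqrt{KT\log K}\})$. The constant is universal, so the bound does not deteriorate as collisions become harder to detect.
- We prove lower bounds of order $MK\log T/\Delta$ and $M\sqrt{KT}$ for this model.
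- We improve (2) on its own instances. If $\gamma=\mu_{(M)}-\max_k\nu_k>0$, the second term of (2) becomes $MK\log T/\gamma$. For fixed $\gamma$, the instance-independent bound becomes $O(\sqrt{MKT\log K})$.
- We obtain logarithmic and square-root regret when the means depend arbitrarily on the number of colliding players, including when $M>K$.

Section II reviews earlier work and Section III states the model. Section IV develops the communication protocol, and Section V builds the algorithm on it. Section VI contains the analysis, Section VII the extension, and Section VIII the conclusion. Supporting proofs are in the appendices.

## II. Related Work

**Collision-sensing MP-MAB:** The centralized lower bound is due to Anantharam, Varaiya and Walrand [2]. SIC-MMAB [3] approaches it by sending bits through forced collisions, and Wang et al. [4] attain it. See [5] for a survey.

**No-sensing MP-MAB:** With zero collision rewards, logarithmic regret is proved in [3], [6], [7]. Huang, Combes and Trinh [8] first make the players agree on one good communication arm. Their overhead is $O((K^2M+KM^2\log^2(1/\Delta))\log T)$ for Bernoulli rewards. Zhang et al. [9] reduce the initialization cost for two players, and Gan [10] proves square-root regret against an oblivious adversary. Collision-free strategies are studied in [11], [12]. The algorithms of [8], [9] also handle unlabeled players, whereas we keep the labels used in [1].

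**Nonzero collision rewards:** Besides [1], the closest work is by Pacchiano, Bartlett and Jordan [13]. They allow an unknown collision mean that is common to all arms and at most $\mu_{(K)}$. Their leading term is $\tilde O(M(K-M)K^2\log T/\Delta)$. Load-dependent rewards have been treated under a separability condition [14], and, with player-dependent means, when rewards vanish at high load [15] or are inversely proportional to the load [16]. Symmetry breaking under noisy collisions is studied in [17], without regret bounds.

**Other related works:** Several of our tools are borrowed.

- Coded leader–follower communication comes from [1], [7], parallel acceptance and rejection from [3], and the use of one communication arm from [8].
- From [13] we take the idea that a leader can signal by staying on an arm during a round robin. That paper also shows that a weak collision signal can be cheap per slot.
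- Our confidence levels follow Auer and Ortner [18].
- Reports whose length does not grow with their precision appear in [19]. We use standard modulo quantization for this purpose.

The new ingredients are a discovery protocol that works while the players disagree about the remaining arms, and exploration schedules that are cheap to transmit when the optimum may contain collisions.

## III. MP-MAB Model and Problem Formulation

There are $K$ arms and $M$ players, with $2\le M\le K\le T$. The players are labeled $1,\dots,M$ and share a clock. Each knows her label, $K$ and $T$, but not $M$.

At time $t$, a player on arm $k$ receives $X_k^A(t)\sim A_k$ if she is alone, and $X_k^B(t)\sim B_k$ otherwise. She observes only this reward. The reward vectors are independent across time. The distributions $A_k,B_k$ have means $\mu_k,\nu_k\in[0,1]$ and are $1$-subgaussian after centering. Nothing else is assumed about them.

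An *item* is an arm together with a state, solo or collided. Let $\theta\in[0,1]^{2K}$ list the means of the items. A profile of arms in $[K]^M$ determines an *allocation* $a\in\mathbb N^{2K}$, where $a_i$ counts the players on item $i$. Fix an allocation $a^*$ maximizing $\langle a,\theta\rangle$. The *loss* of $a$ is $\langle a^*-a,\theta\rangle$. If $a(t)$ is the allocation at time $t$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\langle a^*-a(t),\theta\rangle .$$

Put $d(a,b)=\frac12\|a-b\|_1\le M$, and define
$$\Delta=\min_{a\ne a^*}\frac{\langle a^*-a,\theta\rangle}{d(a,a^*)},\qquad \gamma=\mu_{(M)}-\max_k\nu_k,\qquad \Delta_k=\mu_{(M)}-\mu_{(k)}\quad(k>M).$$
We set $\Delta_{K+1}=\infty$ and $1/0=\infty$. Note that $\Delta,\gamma\le1$.

If $\gamma>0$, then $a^*$ puts one player on each of the best $M$ arms. Every item it uses has mean at least $\mu_{(M)}$, and every other item has mean at most $\mu_{(M)}-\min\{\gamma,\Delta_{M+1}\}$. Hence
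$$\min\{\gamma,\Delta_{M+1}\}\le\Delta\le\Delta_{M+1}. \tag{3}$$
Under (1) with $M<K$, our $R(T)$ and $\Delta$ therefore coincide with those of [1].

Logarithms are natural, and $x\lesssim y$ means $x\le Cy$ for a universal constant $C$.

## IV. Implicit Communication over an Unknown Channel

Player 1 is the leader and the others are followers. Time is divided into *levels* $q=0,1,\dots$, with parameters
$$\epsilon_q=2^{-q},\qquad Z_q=K(2+T\epsilon_q^2),\qquad n_q=4^q\lceil80\log Z_q\rceil,\qquad H_q=n_q\epsilon_q .$$
A *block* of level $q$ consists of $n_q$ slots in which nobody changes arm. A level is *accurate* if, in each of its completed blocks, every player's average reward is within $\epsilon_q$ of its mean.

### A. Channel Discovery

While collisions have little effect on the good arms, the players can eliminate bad arms separately. Once the effect becomes large at the current precision, it can carry messages. The following protocol makes all players switch at the same time.

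At discovery level $p$, player $m$ holds a private set $S_p^m$, with $S_0^m=[K]$. The level has five passes $s=0,\dots,4$, each of $K$ blocks.

1. **Schedule.** In block $b$, player $m$ is scheduled on arm $b$ in pass 0, and on arm $b+m\pmod K$ in the other passes. If that arm is not in $S_p^m$, she pulls a fallback arm. The fallback is $\min S_p^m$ in passes 0, 1, 3 and $\max S_p^m$ in passes 2, 4.
2. **Estimates.** For $k\in S_p^m$, let $x_s^m[k]$ be her average in the block of pass $s$ in which she is scheduled on $k$. Put $\hat D^m[k]=\max_{j\in S_p^m}x_0^m[j]-x_0^m[k]$.
3. **Leader.** After pass 2 she forms $I=\{k\in S_p^1:\hat D^1[k]\le126\epsilon_p\}$. Suppose $|I|\ge2$ and some $c\in I$, $s\in\{1,2\}$ satisfy $|x_s^1[c]-x_0^1[c]|>6\epsilon_p$. Then she adopts one such pair $(c,s)$ and *signals* by pulling $c$ throughout passes 3 and 4.
4. **Followers.** After pass 4, follower $m$ adopts a pair $(k,s)\in S_p^m\times\{1,2\}$, if there is one, satisfying
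$$|x_s^m[k]-x_0^m[k]|>2\epsilon_p\quad\text{and}\quad|x_s^m[k]-x_{s+2}^m[k]|>2\epsilon_p. \tag{4}$$
5. **Update.** A player who adopted $(k,s)$ leaves discovery with $\hat\mu^m=x_s^m[k]$ and $\hat\nu^m=x_0^m[k]$. Any other player continues with $S_{p+1}^m=\{k\in S_p^m:\hat D^m[k]\le90\epsilon_p\}$.

For the analysis, write
$$h_k=\max\{\mu_k,\nu_k\},\qquad h^*=\max_kh_k,\qquad D_k=h^*-h_k,\qquad g_k=|\mu_k-\nu_k|.$$
The protocol maintains the following invariant, which holds trivially at $p=0$:
$$\{k:D_k\le144\epsilon_p\}\subseteq S_p^m\subseteq\{k:D_k\le216\epsilon_p,\ g_k\le16\epsilon_p\}\quad\text{for all }m. \tag{5}$$

**Lemma 1.** *Suppose all players complete discovery level $p$, the level is accurate, and (5) holds.*

1. *Every $S_p^m$ contains $I$, and every optimal allocation uses only arms of $I$.*
2. *If the leader signals on $c$, then $g_c>4\epsilon_p$ and every player adopts arm $c$. Moreover $|\hat\mu^m-\mu_c|\le\epsilon_p$ and $|\hat\nu^m-\nu_c|\le\epsilon_p$ for all $m$.*
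3. *Otherwise nobody adopts a pair. If $|I|\ge2$, then (5) holds at level $p+1$. If $|I|=1$, then $S_{p+1}^m=I$ for all $m$.*

### B. Reliable Communication with Error-Correction Coding

Suppose the leader signals on $c$ at level $p$, and write $\eta=\epsilon_p$. A *word* is an integer in $\{0,\dots,W-1\}$, where $W=18K^2$. Fix a binary code of length $n_p$ with $W$ codewords at pairwise distance at least $n_p/4$, in which word 0 is encoded by zeros.

Each player has a *resting arm*, namely her arm in the latest exploration block (Section V-B). If there has been no such block, or that arm is $c$, she rests on $\min(S_p^m\setminus\{c\})$.

During a word, the receiver stays on $c$. The sender pulls $c$ for bit 1 and rests for bit 0, and everyone else rests. Receiver $m$ converts her rewards $r_t$ into
$$y_t=\operatorname{sgn}(\hat\nu^m-\hat\mu^m)\big(r_t-\tfrac12(\hat\mu^m+\hat\nu^m)\big)$$
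and chooses the codeword $v$ maximizing $\sum_tv_ty_t$.

**Lemma 2.** *Such a code exists. In case 2 of Lemma 1, a word sent in this way is decoded wrongly with conditional probability at most $WZ_p^{-10}$, given the past.*

## V. DCC Algorithm Design

DCC starts with an initialization phase. If a channel is found, it alternates exploration and communication until one allocation remains, and then exploits that allocation.

A safety rule limits the damage of errors. A player who leaves discovery at level $p$ never pulls an arm outside $S_p^m$. If the protocol asks her to do so, or is undefined, she pulls $\min S_p^m$.

### A. Initialization Phase

The players run discovery levels $0,1,\dots$, possibly until time $T$. After a signal they count themselves. For $m=2,\dots,K$ in turn, player $m$ sends word 1 to the leader, and an absent player produces word 0. The leader then sends $M$ to labels $2,\dots,K$ in turn.

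### B. Exploration Phase

Let the signal occur at level $p$, and keep the set $I$ of that level. The leader maintains an interval $J_i$ for each item on $I$. Both items of arm $k$ start with
$$[\,x_0^1[k]-17\eta,\ x_0^1[k]+17\eta\,].$$
We call the product of these intervals the *box*.

A *candidate* is an allocation on $I$ that maximizes $\langle a,\vartheta\rangle$ among allocations on $I$ for some $\vartheta$ in the box. An item is *open* if two candidates put different numbers of players on it.

At level $q=p+1,p+2,\dots$, if there is only one candidate, the leader assigns it to the players for the remaining time. Otherwise $q$ is an *exploration level*. The leader then prepares a sequence of blocks in which every open item is played, according to the following cases.

**Type 1: some candidate has a collision, and $2^{q-p}<M$.** Fix a profile $\pi$ realizing a candidate, and use $2K$ blocks, one per item. If the item is not open, play $\pi$. If it is open, modify $\pi$ as follows.

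- For the collided item of $k$, move at most two players so that $k$ is shared.
- For the solo item of $k$, move one player to $k$ if it is empty. Otherwise move all but one of its occupants to another arm of $I$.

Over all blocks this takes at most $3K+M\le4K$ moves.

**Type 2: some candidate has a collision, and $2^{q-p}\ge M$.** Use $2K$ blocks, each playing a candidate, chosen to cover all open items.

**Type 3: all candidates are collision-free.** Let $\mathcal A_q$ be the arms used by all candidates, and $\mathcal K_q$ the arms used by some but not all. Put
$$M_q=M-|\mathcal A_q|\ge1,\qquad U_q=|\mathcal K_q|-M_q\ge1,\qquad B_q=\lceil|\mathcal K_q|/M_q\rceil .$$
Use $B_q$ blocks. One player stays on each arm of $\mathcal A_q$, while the other $M_q$ players cover $\mathcal K_q$ without colliding.

For each open item $i$, the leader uses the average $x$ of one player in one block. She receives $z=\lfloor x/\epsilon_q\rfloor$ modulo $W$, and takes the smallest integer $z'\ge\min J_i/\epsilon_q-2$ with that residue. She replaces $J_i$ by the image of $[(z'-1)\epsilon_q,(z'+2)\epsilon_q]$ under nearest-point projection onto $J_i$.

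Whatever the reports are, the boxes are nonempty and nested. The sets of candidates and open items therefore shrink, and type 3 levels come last. At the start of level $q$, every open item has an interval of length at most
$$w_q=68\epsilon_q .$$

If $\theta_i\in J_i$ and $|x-\theta_i|\le\epsilon_q$, then $-2\le z-\min J_i/\epsilon_q\le69$. Since $W\ge72$, this gives $z'=z$, and the new interval still contains $\theta_i$. In case 2 of Lemma 1 the initial box contains $\theta$, restricted to the items on $I$. It continues to do so while levels are accurate and words are correct.

### C. Communication Phase

An *instruction* $(b,k)$ tells a player to use arm $k$ from block $b$ onward and to report her average in block $b$. It fits in one word. A player gets an instruction for the first block, for each change of arm, and for each measurement the leader needs, with at most one instruction per block.

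Before the exploration blocks, the leader sends each follower four words:

- the number of blocks;
- the total number of instructions for followers;
- the number of instructions for followers with smaller labels;
- the number of instructions for this follower.

She then sends the instructions in label order. After the blocks, each instruction is answered by one word, in the same order. The leader quantizes her own averages in the same way. Exploitation is announced by a block count of zero and one instruction per player, with no reports.

Types 1, 2 and 3 need at most $11K$, $2KM$ and $2M+U_q$ instructions, respectively. They therefore use $O(K)$, $O(KM)$ and $O(M+U_q)$ words, where $M+U_q\le K$. No level has more than $2K^2$ instructions or $6K^2$ words.

## VI. Theoretical Analysis

**Theorem 1 (No-sensing regret).** *There is a universal constant $C$ such that, on every instance, DCC satisfies*
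$$R(T)\le C\min\Big\{\frac{MK\log T}{\Delta},\ M\sqrt{KT\log K}\Big\}. \tag{6}$$
*If $\gamma>0$, it also satisfies*
$$R(T)\le C\min\Big\{\sum_{k>M}\frac{\log T}{\mu_{(M)}-\mu_{(k)}},\ \sqrt{MKT\log K}\Big\}+C\,\frac{MK\log T}{\gamma}. \tag{7}$$

To compare (7) with (2), assume (1) and put $\rho=\mu_{\min}-\nu_{\max}$. For Gaussian noise $E_r=O(\rho^2)$, and the explicit codes in [1] likewise have length $\Omega(\log T/\rho^2)$. Since $\Delta_c,\gamma\ge\rho$, the overhead in (7) is smaller by a factor of order at least $M\log(1/\Delta)$. In the model of [13], (6) replaces the coefficient $M(K-M)K^2$ by $MK$.

The next theorem shows that the factor $M$ in (6) is unavoidable.

**Theorem 2 (Lower bound).** *Let $\delta\in(0,1/2]$. For every decentralized algorithm, even one with shared randomness and knowledge of $M$, there is a unit-variance Gaussian instance with $\delta/2\le\Delta\le\delta$ and*
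$$R(T)\ge\frac{M(K-1)}{4\delta}\log\Big(1+\frac{T\delta^2}{4K}\Big).$$

This is $\Omega(MK\log T/\Delta)$ when $T\ge(K/\delta^2)^2$. It is $\Omega(M\sqrt{KT})$ when $\delta=\frac12\sqrt{K/T}$.

We now prove Theorem 1. If $T<K\log K$, it follows from $R(T)\le MT$. So assume
$$x_*:=\sqrt{T/(K\log K)}\ge1 .$$
The definitions give $n_{q+1}\le4n_q$, $H_{q+1}\le2H_q$ and $H_q\lesssim2^q\log T$. Appendix C shows that
$$\sum_{q:\,2^q\le x}H_q\lesssim x\log\big(K(2+T/x^2)\big),\qquad\sum_{j\le q}H_j\lesssim H_q,\qquad MH_p\lesssim H_q\ \text{ if }2^{q-p}\ge M. \tag{8}$$

Only levels that start by time $T$ are considered. Call discovery level 0 *regular*. Call discovery level $p+1$ regular if level $p$ is regular and accurate, and ends with $|I|\ge2$ and no signal. By Lemma 1, (5) holds at every regular level.

Define the *failure level* $F$ by the first of these cases that applies.

- (a) A regular level $p$ is not accurate. Then $F=p$.
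- (b) The leader signals at a regular level $p$, and some word is decoded wrongly. Then $F=p$.
- (c) The leader signals at a regular level, and some exploration level is not accurate. Then $F$ is the first such exploration level.

The *typical event* is that none of them applies.

**Lemma 3.** *For every $q$, $\mathbb P(F=q)\le Z_q^{-2}$.*

### A. Initialization Regret

**Lemma 4.** *Let $p$ be a regular level. Then $\Delta\le464\epsilon_p$ and $\gamma\le16\epsilon_p$. Every slot from the start of level $p$ onward loses at most $232M\epsilon_p$, whatever errors occur. Levels $0,\dots,p$, together with the counting words after a signal at level $p$, lose $O(MKH_p)$.*

If an accurate regular level has $|I|=1$, Lemma 1 and the safety rule show that all later slots have zero loss.

### B. Exploration Regret

In Lemmas 5–7, assume that the leader signals at an accurate regular level $p$ and that all words are correct. The exploration levels need not be accurate.

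Let $\vartheta$ be any point of the last box, extended by $\theta$ on items outside $I$. Let $a^\vartheta$ maximize $\langle a,\vartheta\rangle$ among allocations on $I$, and call $\langle a^\vartheta-a,\vartheta\rangle$ the *$\vartheta$-loss* of $a$. The allocation $a^\vartheta$ is a candidate at every level, so exploitation has zero $\vartheta$-loss. On the typical event we may take $\vartheta=\theta$, which gives the true loss.

**Lemma 5.** *The blocks of exploration level $q$ have total $\vartheta$-loss $O(MKH_q)$ for types 1 and 2, and $O(U_qH_q)$ for type 3. Each slot of a type 3 block has $\vartheta$-loss at most $4Mw_q$.*

**Lemma 6.** *If $\theta$ lies in the box at the start of exploration level $q$, then $\Delta\le136\epsilon_q$. If also $\gamma>0$, then $\gamma\le136\epsilon_q$ for types 1 and 2, while for type 3*
$$U_q\le|\{k:\ M<k\le K,\ \Delta_k\le136\epsilon_q\}| .$$

### C. Communication Regret

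Let $\bar q$ be the last level that is regular or of type 1 or 2, and let $Q$ be the set of type 3 levels. Define
$$\Phi=MKH_{\bar q}+\sum_{q\in Q}U_qH_q+M|Q|H_p .$$
If there is no signal, $Q$ is empty and only the first term is present.

**Lemma 7.** *The communication phases have total $\vartheta$-loss $O(\Phi)$.*

### D. Putting Everything Together

By Lemmas 4, 5 and 7 and by (8), the initialization loss plus all later $\vartheta$-loss is $O(\Phi)$. This holds on the typical event and in case (c).

**A bound on $\Phi$ without gaps.** Each level $q<\bar q$ was completed and took at least $Kn_q$ slots. Hence $2^{\bar q}\le2x_*$, and (8) gives
$$MKH_{\bar q}\lesssim M\sqrt{KT\log K}. \tag{9}$$

The first level of $Q$ contributes at most $2KH_{\bar q}$ to the middle term of $\Phi$. The number of arms used by some candidate is $M+U_q$, so $U_q$ is nonincreasing. For every later $q\in Q$,
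$$U_qn_q\le4U_{q-1}n_{q-1}\le4MB_{q-1}n_{q-1}\le4MT .$$
Thus $U_qH_q\le\min\{KH_q,\,4MT\epsilon_q\}$. Splitting at $2^q=\sqrt M\,x_*$ and using (8) bounds the sum of these terms by $O(\sqrt{MKT\log K})$.

If $Q$ is nonempty, put $u=\eta\sqrt T\ge1$. A level $q\ge1$ starts only if $4^{q-1}\le T$, so $|Q|\le1+\log_2u$. It follows that
$$|Q|\log Z_p\lesssim(\log K+\log u)^2\lesssim K+u,$$
and hence $M|Q|H_p\lesssim MKH_p+M\sqrt T$. Altogether,
$$\Phi\lesssim MKH_{\bar q}+\sqrt{MKT\log K}\lesssim M\sqrt{KT\log K}. \tag{10}$$

**The typical event.** By Lemmas 4 and 6, every regular or exploration level has $2^q\le464/\Delta$. The first two terms of $\Phi$ are therefore $O(MK\log T/\Delta)$. If $Q$ is nonempty, Lemma 6 also gives
$$|Q|\le\log_2\frac{136\eta}{\Delta}\le M+\frac{136\eta}{M\Delta},\qquad\text{so}\qquad M|Q|H_p\lesssim MKH_{\bar q}+\frac{\log T}{\Delta}. \tag{11}$$
With (10), this bounds $\Phi$ by the right side of (6).

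If $\gamma>0$, the same lemmas give $2^{\bar q}\le136/\gamma$, so $MKH_{\bar q}\lesssim MK\log T/\gamma$. They also give
$$\sum_{q\in Q}U_qH_q\le\sum_{k>M}\ \sum_{q:\,2^q\le136/\Delta_k}H_q\lesssim\sum_{k>M}\frac{\log T}{\Delta_k}.$$
By (3), $1/\Delta\le1/\gamma+1/\Delta_{M+1}$. With (10) and (11), this bounds $\Phi$ by the right side of (7).

**The atypical events.** We claim that on $\{F=q\}$ the total loss is
$$O\big(M\sqrt{KT\log K}+MT\epsilon_q\big). \tag{12}$$
In cases (a) and (b), level $q$ is regular and $2^q\le2x_*$. The claim follows from Lemma 4 and the calculation giving (9).

In case (c), let $\vartheta$ be the coordinatewise projection of $\theta$ onto the last box. The box contained $\theta$ at the start of level $q$. Only items open at that time are updated afterwards, and their intervals then had length at most $w_q$. Hence $\|\vartheta-\theta\|_\infty\le w_q$. Since $a^*$ is an allocation on $I$, the true loss of a slot exceeds its $\vartheta$-loss by at most $2Mw_q$. Now (10) proves (12).

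Put $u_q=\epsilon_q\sqrt T$. By Lemma 3 and (12), the event $\{F=q\}$ contributes to the regret at most a constant times
$$\sqrt T\,\frac{1+u_q}{(2+u_q^2)^2}\le\frac{\sqrt T}{u_q}=2^q .$$
By Lemmas 4 and 6 and the horizon, this event is possible only if $2^q\le\min\{464/\Delta,\,2\sqrt T\}$. All atypical events together thus contribute $O(\min\{1/\Delta,\sqrt T\})$. This is absorbed by (6) and, using (3), by (7). Theorem 1 follows. ∎

## VII. Extensions and Enhancements

Shi and Shen also ask about load-dependent rewards without a collision-free optimum, and sketch an approach for more players than arms [1, Sections VII-D and VII-F]. Channel discovery handles both.

Let $K\ge2$ and $2\le M\le N$, where $N$ is known and may exceed $K$. When exactly $l$ players pull arm $k$, each receives a $1$-subgaussian reward with an arbitrary unknown mean $\theta_{k,l}\in[0,1]$. The items are now the pairs $(k,l)$ with $l\le M$. Allocations, regret and $\Delta$ are defined as before.

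**Theorem 3 (Load-dependent rewards).** *A variant of DCC satisfies, on every such instance,*
$$R(T)\lesssim\min\Big\{\frac{KN^5\log(KNT)}{\Delta},\ N^3\sqrt{KT\log(KN)}\Big\}.$$

## VIII. Conclusion

No-sensing MP-MAB admits logarithmic and square-root regret with no assumption on how collisions change the means. The gap-dependent rate in (6) is optimal over this class, and the minimax rate is determined up to $\sqrt{\log K}$. We do not claim that the overhead in (7) or the powers of $N$ in Theorem 3 are optimal. The results are statistical: the constants are large, and the leader's candidates are found by a finite search that we have not made efficient.

## Appendix A: Proof of Lemma 1

Write $\epsilon=\epsilon_p$ and fix $k^*$ with $D_{k^*}=0$. By (5), $k^*\in S_p^m$. Also $x_0^m[k]\in[h_k-17\epsilon,\,h_k+\epsilon]$ for $k\in S_p^m$, whichever state was sampled. Hence $|\hat D^m[k]-D_k|\le18\epsilon$, and for every $m$,
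$$\{D_k\le72\epsilon\}\subseteq\{k\in S_p^m:\hat D^m[k]\le90\epsilon\}\subseteq\{D_k\le108\epsilon\}\subseteq I\subseteq\{D_k\le144\epsilon\}\subseteq S_p^m. \tag{13}$$

*Part 1.* Suppose an allocation uses $j\notin I$, and move all occupants of $j$ to $k^*$. Each gains more than $108\epsilon-16\epsilon$. At most one earlier occupant of $k^*$ changes state, and she loses at most $16\epsilon$. So the allocation was not optimal.

*States of the arms in $I$.* Suppose $|I|\ge2$ and $k\in I$. Everyone pulls $k$ in block $k$ of pass 0, so $x_0^m[k]$ samples the collided state. Choose $j\in I\setminus\{k\}$, which lies in every player's set. If $j<k$, nobody has fallback $k$ in pass 1. If $j>k$, nobody has fallback $k$ in pass 2. Scheduled arms in these passes are distinct because $M\le K$. Thus, in at least one of passes 1 and 2, every player samples $k$ alone.

*No wrong adoption.* Suppose a follower's pair $(k,s)$ satisfies (4). By accuracy, the state she sampled in pass $s$ differs from the states she sampled in passes 0 and $s+2$. Passes $s$ and $s+2$ have identical profiles unless the leader signals, so the leader signaled on some arm $c$.

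If $k\ne c$, the leader was absent from $k$ in pass $s+2$. She must then have been on $k$ in the corresponding block of pass $s$. So $k$ was collided in that block, and $k\in S_p^1$. But then $k$ was also collided in pass 0, a contradiction. Hence $k=c$.

*Part 2.* The leader's test gives $g_c>4\epsilon$. Each follower samples $c$ alone in some pass $s\in\{1,2\}$, and with the leader in passes 0 and $s+2$. So (4) holds for $(c,s)$, and she adopts arm $c$. For every player's adopted pair, pass 0 sampled the collided state and pass $s$ sampled the other state. This gives the two estimates.

*Part 3.* Without a signal nobody adopts a pair, as shown above. If $|I|\ge2$, the leader compared both states of every $k\in I$, so $g_k\le8\epsilon=16\epsilon_{p+1}$. With (13), this is (5) at level $p+1$. If $|I|=1$, then (13) gives $S_{p+1}^m=I=\{k^*\}$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* By Hoeffding's inequality, a Hamming ball of radius $n_p/4$ contains at most a fraction $e^{-n_p/8}$ of the cube. The greedy Gilbert–Varshamov construction, started at zero, gives at least $e^{n_p/8}\ge Z_p^{10}\ge W$ codewords.

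By Lemma 1, the receiver's sign is correct and her threshold is within $\eta$ of $(\mu_c+\nu_c)/2$. Since $g_c>4\eta$, the mean of $y_t$ exceeds $\eta$ for bit 1 and is below $-\eta$ for bit 0. A competing codeword at distance $r\ge n_p/4$ therefore scores at least as well as the true one with probability at most $e^{-r\eta^2/2}\le Z_p^{-10}$. A union bound finishes the proof. ∎

*Lemma 3.* We use $Z_q\ge2K\ge4$. While the players are synchronized, the profile of a block is determined by the past. A level has at most $5K^2$ averages, each inaccurate with conditional probability at most $2Z_q^{-40}$. Cases (a) and (c) thus contribute at most $20K^2Z_q^{-40}$.

After a signal at level $q$, at most $1+\log_2(\epsilon_q\sqrt T)\le Z_q$ further levels start. So the first wrong word, if any, is among the first $7K^2Z_q$ words. By Lemma 2, case (b) contributes at most $7K^2WZ_q^{-9}\le8Z_q^{-5}$. The two contributions sum to at most $Z_q^{-2}$. ∎

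## Appendix C: Proofs of (8) and Lemma 4

*Estimates (8).* The quantity $H_q$ is within constant factors of $2^q\log Z_q$. For $2^q\le x$,
$$\log Z_q\le\log\big(K(2+T/x^2)\big)+2\log(x/2^q).$$
Multiplying by $2^q$ and summing gives the first estimate. Taking $x=2^q$ gives the second.

For the third, put $y=2^{q-p}\ge M$. Since $\log Z_q\ge\max\{1,\log M\}$,
$$\log Z_p\le\log Z_q+2\log y\le\big(3+2\log(y/M)\big)\log Z_q\le3(y/M)\log Z_q .$$
Multiply by $M2^p$. ∎

*Lemma 4.* By (5), both items of every arm in $\bigcup_mS_p^m$ have means in $[h^*-232\epsilon_p,\,h^*]$. Nesting and the safety rule keep all later pulls in this union. Since $\langle a^*,\theta\rangle\le Mh^*$, the bound per slot follows. Level $j$ takes $5Kn_j$ slots and counting takes fewer than $2Kn_p$, so (8) gives the total.

Next, $\gamma\le h^*-\nu_{k^*}\le g_{k^*}\le16\epsilon_p$.

The bound on $\Delta$ is trivial for $p=0$. For $p\ge1$, the set $I$ of level $p-1$ has at least two arms. It therefore supports $a^*$ and another allocation $a$. Its item means lie in an interval of length $232\epsilon_{p-1}$, so $\langle a^*-a,\theta\rangle\le464\epsilon_p\,d(a,a^*)$. ∎

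## Appendix D: Proofs of Lemmas 5 and 6

We begin with three facts, valid for any $\vartheta$ in the box at the start of level $q$.

First, $\|\vartheta-\theta\|_\infty\le34\eta$. The $\vartheta$-values of all items on $\bigcup_mS_p^m$ therefore lie in an interval of length $300\eta$. Moving one player changes the item of at most three players: herself, one at her origin and one at her destination. Consequently,
$$\text{a slot has }\vartheta\text{-loss at most }300M\eta,\text{ and one move changes it by at most }900\eta. \tag{14}$$

Second, let $a$ be a candidate, optimal for a point $\vartheta'$ of the box. Let $b$ be an allocation on $I$ that differs from $a$ only on open items. Then
$$\langle b-a,\vartheta\rangle\le\langle b-a,\vartheta-\vartheta'\rangle\le2w_q\,d(a,b). \tag{15}$$
Taking $b=a^\vartheta$ shows that every candidate has $\vartheta$-loss at most $2Mw_q$.

Third, suppose level $q$ has type 3, and write $\vartheta_k$ for the solo value of arm $k$. The allocation $a^\vartheta$ is collision-free. Let $\tau$ be the smallest value it uses, so that unused arms of $I$ have value at most $\tau$. We claim that
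$$|\vartheta_k-\tau|\le2w_q\qquad(k\in\mathcal K_q). \tag{16}$$

- If $a^\vartheta$ omits $k$, take a candidate $a$ using $k$, and an arm $j$ used by $a^\vartheta$ but not by $a$. Both solo items are open. Replacing $k$ by $j$ and applying (15) gives $\vartheta_k\ge\vartheta_j-2w_q\ge\tau-2w_q$.
- If $a^\vartheta$ uses $k$, take a candidate $a$ omitting $k$, and an arm $j$ used by $a$ but not by $a^\vartheta$. Replacing $j$ by $k$ gives $\vartheta_k\le\vartheta_j+2w_q\le\tau+2w_q$.

*Lemma 5.* A type 2 level has $\vartheta$-loss at most $2Kn_q\cdot2Mw_q\lesssim MKH_q$. A type 1 level adds at most $4K\cdot900\eta\,n_q$ by (14), and there $\eta<M\epsilon_q$.

A type 3 profile differs from $a^\vartheta$ by replacing at most $\min\{M_q,U_q\}$ arms within $\mathcal K_q$. By (16), its $\vartheta$-loss is at most $4w_q\min\{M_q,U_q\}$. Since $B_q\le2+U_q/M_q$, the total over the level is at most $12w_qU_qn_q\lesssim U_qH_q$. ∎

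*Lemma 6.* Take $\vartheta=\theta$ and $a^\vartheta=a^*$. There is a candidate $a\ne a^*$, so (15) with $b=a^*$ gives $\Delta\le2w_q$.

Now let $\gamma>0$, so that $a^*$ is collision-free. Suppose a candidate $a$ has $r\ge2$ colliding players. At least $r$ arms of $a^*$ carry no solo player of $a$. Put the colliding players on $r$ distinct such arms, and call the resulting allocation $b$. Every changed item also has different counts in $a$ and $a^*$, so it is open. Since $d(a,b)=r$, (15) gives
$$r\gamma\le\langle b-a,\theta\rangle\le2w_qr .$$

For type 3, we have $\tau=\mu_{(M)}$, and exactly $U_q$ arms of $\mathcal K_q$ are unused by $a^*$. Applying (16) to them gives the last claim. ∎

## Appendix E: Proof of Lemma 7

By (14), any word has $\vartheta$-loss at most $300MH_p$. Communication at a type 1 level thus costs $O(MKH_p)$, and at a type 2 level $O(M^2KH_p)$. By (8), both are $O(MKH_q)$, and they sum to $O(MKH_{\bar q})$. The first type 3 level and the exploitation announcement use $O(K)$ words, which cost $O(MKH_p)$.

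Consider a later type 3 level $q$. Before any of its words, the latest exploration block has type 3 and level $q-1$ or $q$. That profile is collision-free, and its $\vartheta$-loss is at most $8Mw_q$ by Lemma 5. During the word at most three players deviate from it: the sender, the receiver and the former occupant of $c$. By (14), each slot has $\vartheta$-loss $O(M\epsilon_q+\eta)$.

Communication at this level therefore costs at most a constant times
$$(M+U_q)\,n_p\,(M\epsilon_q+\eta)\le MKH_p2^{p-q}+MH_p+U_qH_p .$$
Sum over $q\in Q$, using $H_p\lesssim H_q$ and $H_p\lesssim H_{\bar q}$. ∎

## Appendix F: Proof of Theorem 2

Take $X_k^A(t)=X_k^B(t)$, Gaussian with unit variance. Instance $P_1$ has means $(\delta,0,\dots,0)$. For $k\ge2$, instance $P_k$ raises the mean of arm $k$ to $2\delta$.

In each instance, the optimum puts everyone on the best arm. An allocation with $j\ge1$ players elsewhere loses at least $j\delta$ and is at distance at most $j+1$ from $a^*$. Putting everyone on a second-best arm loses $M\delta$ at distance $M$. Hence $\delta/2\le\Delta\le\delta$.

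A player's rewards do not depend on the others. So the single-player algorithm that draws $m$ uniformly and runs the strategy of player $m$ has regret $R(T)/M$ on each instance. Let $r$ be its largest regret over $P_1,\dots,P_K$. We finish with the standard change-of-measure argument.

Under $P_1$, some arm $k\ge2$ has at most $r/((K-1)\delta)$ expected pulls. The divergence between the laws of the history is the sum of the arm divergences weighted by the expected pulls [20, Lemma 15.1]. Here it is at most $y:=2\delta r/(K-1)$.

The Bretagnolle–Huber inequality [20, Theorem 14.2] then gives $P_1(E)+P_k(E^c)\ge\frac12e^{-y}$ for every event $E$. Let $E$ be the event that arm 1 is pulled at most $T/2$ times. We obtain $2r\ge\frac14T\delta e^{-y}$, and so $ye^y\ge T\delta^2/(4K)$. Since $e^{2y}\ge1+ye^y$,
$$y\ge\tfrac12\log\Big(1+\frac{T\delta^2}{4K}\Big).$$
Multiplying by $M(K-1)/(2\delta)$ proves the theorem. ∎

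## Appendix G: Proof of Theorem 3

Put $K'=KN^2$, and use $K'$ in place of $K$ in $Z_q$, $W$ and $x_*$. If $T<K'\log K'$, the bound $MT$ suffices, so assume otherwise. Redefine
$$h_k=\max_{l\le M}\theta_{k,l},\qquad g_k=\max_{l<M}|\theta_{k,l+1}-\theta_{k,l}| .$$
Multiply all thresholds on $D_k$ and $\hat D^m[k]$ by $N$, but keep $g_k\le16\epsilon_p$ in (5).

**Discovery.** For $P\subseteq[N]$, *test $(k,P)$* is one block. Players in $P$ whose set contains $k$ pull $k$. Every other player pulls the smallest arm of her set other than $k$, or $k$ if there is none. A level has two steps.

1. Run $(k,[l])$ for all $k$ and all $l\le N$. Each player takes $x_0^m[k]$ from $(k,[N])$, and the leader forms $I$. She chooses a pair $(c,l)$ to signal if $|I|\ge2$, $c\in I$, and her averages in $(c,[l])$ and $(c,[l+1])$ differ by more than $6\epsilon_p$.
2. For all $k$, $1\le l<N$ and $2\le m\le N$, run $(k,P_{m,l})$ twice. Here $P_{m,l}$ consists of $m$ and the $l-1$ smallest labels other than $1$ and $m$. The leader joins the second run exactly when she signals $(k,l)$. Follower $m$ adopts $(k,l)$ if her two averages differ by more than $2\epsilon_p$.

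A level has between $K'$ and $2K'$ blocks. We verify Lemma 1 for this protocol.

Under (5) and accuracy, $x_0^m[k]\in[h_k-17N\epsilon_p,\,h_k+\epsilon_p]$. So (13) holds with $\epsilon=N\epsilon_p$. Moving the $r$ occupants of an arm outside $I$ to $k^*$ gains them more than $92rN\epsilon_p$ in total. It costs the earlier occupants of $k^*$ at most $16rN\epsilon_p$. This proves part 1.

If $|I|\ge2$ and $k\in I$, then test $(k,P)$ puts exactly $|P\cap[M]|$ players on $k$. A signal therefore implies $l<M$ and $|\theta_{c,l+1}-\theta_{c,l}|>4\epsilon_p$. If $|I|\ge2$ and there is no signal, then $g_k\le8\epsilon_p$ on $I$.

The two runs in step 2 have identical profiles except for the signaled pair. For that pair, each follower samples loads $l$ and $l+1$. So the followers adopt exactly the signaled pair, and every player knows both means within $\epsilon_p$. With (13), this proves parts 2 and 3.

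**Communication and exploration.** During a word, the $l-1$ smallest labels other than the sender and receiver stay on $c$. These players exist because $l+1\le M$. Lemma 2 then applies with loads $l$ and $l+1$ as the two states. Counting runs over labels $2,\dots,N$.

The initial intervals have radius $17N\eta$, and $w_q=68N\epsilon_q$. Reports are still recovered because $W>68N+3$. Each exploration level covers the open items with at most $KM$ candidate blocks, and repeats the last block until there are $K'$. This takes at most $KM^2\le K'$ instructions.

**Regret.** The proof of Lemma 4 now gives a loss of at most $232MN\epsilon_p$ per slot, and $\Delta\le464N\epsilon_p$. A word has $\vartheta$-loss at most $300MNH_p$. Inequality (15) is unchanged. So candidates have $\vartheta$-loss at most $2Mw_q$, and $\Delta\le2w_q$ at every exploration level whose box contains $\theta$.

Every regular or exploration level thus costs $O(N^2K'H_q)$, and takes at least $K'n_q$ slots if completed. Counting and the exploitation announcement cost $O(N^3H_p)$. By (8), the total is $O(N^2\sqrt{K'T\log K'})$. On the typical event it is also $O(N^3K'\log T/\Delta)$.

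The counts in the proof of Lemma 3 remain valid with $K'$ in place of $K$. The argument for (12) bounds the loss on $\{F=q\}$ by $O(N^2\sqrt{K'T\log K'}+N^2T\epsilon_q)$. Since $N^2\le K'$, this event contributes $O(2^q)$ to the regret. These contributions sum to $O(\min\{N/\Delta,\sqrt T\})$. Substituting $K'=KN^2$ proves the theorem. ∎

## References

[1] C. Shi and C. Shen, "Multi-player multi-armed bandits with collision-dependent reward distributions," *IEEE Trans. Signal Processing*, 2021. arXiv:2106.13669.

[2] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: IID rewards," *IEEE Trans. Autom. Control*, vol. 32, no. 11, 1987.

[3] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[4] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," *AISTATS*, 2020.

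[5] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, vol. 25, no. 137, 2024.

[6] G. Lugosi and A. Mehrabian, "Multiplayer bandits without observing collision information," arXiv:1808.08416, 2018.

[7] C. Shi, W. Xiong, C. Shen, and J. Yang, "Decentralized multi-player multi-armed bandits with no collision information," *AISTATS*, 2020.

[8] W. Huang, R. Combes, and C. Trinh, "Towards optimal algorithms for multi-player bandits without collision sensing information," *COLT*, 2022.

[9] R. Zhang, H. Miyamoto, R. Combes, and S. Yang, "An efficient synchronization scheme for distributed bandits," arXiv:2611.09806, 2026.

[10] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[11] S. Bubeck, T. Budzinski, and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," *COLT*, 2021.

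[12] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," *COLT*, 2022.

[13] A. Pacchiano, P. Bartlett, and M. I. Jordan, "An instance-dependent analysis for the cooperative multi-player multi-armed bandit," *ALT*, 2023. arXiv:2111.04873.

[14] M. Bande and V. V. Veeravalli, "Multi-user multi-armed bandits for uncoordinated spectrum access," arXiv:1807.00867, 2018.

[15] A. Magesh and V. V. Veeravalli, "Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions," arXiv:1910.09089, 2019.

[16] T. Boyarski, A. Leshem, and V. Krishnamurthy, "Distributed learning in congested environments with partial information," arXiv:2103.15901, 2021.

[17] R. Zhang, R. Combes, and S. Yang, "Symmetry breaking over multiway channels," arXiv:2611.09466, 2026.

[18] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Periodica Mathematica Hungarica*, vol. 61, 2010.

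[19] C. Shi, W. Xiong, C. Shen, and J. Yang, "Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization," *NeurIPS*, 2021.

[20] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
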